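# Hierarchical Optimization-Derived Learning without the Metric: Sharp Precision Thresholds for Deterministic and Randomized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Optimization-Derived Learning (HODL) minimizes a loss over the fixed points of an operator on $\mathbb R^n$ that is non-expansive in a metric $G$. Its aggregated solver needs $G^{-1}$, and its simplified solver needs a unique fixed point. We study the cost of removing both requirements when the operator is a black box evaluated with absolute error $2^{-b}$. Take the squared loss, a metric of condition number at most two, and target accuracy $n^{-2}$. We prove that deterministic methods need $\exp(\Omega(n/\sqrt b))$ evaluations and randomized methods need $\exp(\Omega(n/b))$, for $9\le b\le n^2/6$. These bounds hold even when a ball of fixed points is given. For that class we also give algorithms, which show that the precision required for polynomially many evaluations is $\tilde\Theta(n^2)$ bits deterministically and $\tilde\Theta(n)$ bits with randomization. If $G$ is known, $O(\log n)$ bits suffice. For the same class, the randomized exponent $n/b$ is tight up to logarithmic factors.

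## 1 Introduction

Optimization-Derived Learning builds a network by repeating an optimization step that contains learnable modules. In the HODL framework of Liu, Liu, Zeng, Zhang and Zhang [1], [2], this step is an operator $\mathcal D(\cdot,\omega)$, non-expansive in a metric $G_\omega$. Training minimizes a loss over its fixed points and over $\omega$.

Two solvers are proposed in [1]. The aggregated solver, aHODL, can select the best of many fixed points, but it multiplies the loss gradient by $G_\omega^{-1}$. Since this matrix may be hard to obtain, the authors also propose sHODL, which drops that step. Its guarantee assumes a unique fixed point.

This leaves a natural question: can a solver select the best fixed point without being told the metric? We call such a solver *metric-free*. We show that it must pay with exponentially many evaluations or with very high precision, and that the price depends on whether it may use randomness.

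**Table 1.** Bits of precision for $\mathrm{poly}(n)$ evaluations, with squared loss, condition number 2, accuracy $n^{-2}$ and a given ball of fixed points.

| Method | Necessary | Sufficient |
|---|---|---|
| Metric known | – | $O(\log n)$ |
| Metric-free, randomized | $\Omega(n/\log n)$ | $O(n\log^3 n)$ |
| Metric-free, deterministic | $\Omega(n^2/\log^2 n)$ | $O(n^2\log^2 n)$ |

### 1.1 Related Works

With a known metric, minimization over fixed points is classical [3], and the complexity of finding one fixed point is well understood [4], [5]. We use the one-sided notion of approximate solution that is standard in simple bilevel optimization [6]. A missing metric resembles a missing transpose in linear algebra, which can force $\Omega(n)$ queries [7], [8]. A linear operator, however, can be read off from $n$ queries, so larger lower bounds require nonlinear operators.

Hiding a good solution in a small spherical cap is a standard device for inexact convex optimization [9], [10], [11]. We use it too. The superpolynomial bounds of [10], [11] rely on errors of at least inverse-polynomial size, whereas our errors may be exponentially small. Our deterministic adversary chooses the hidden direction after seeing all queries. This is in the spirit of the separation between deterministic and randomized volume computation [12], [13].

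Our algorithms build on the pyramid constructions of [9], [14], the method of inscribed ellipsoids [15], and sampling for approximately convex functions [16], [17]. Algorithms for membership oracles [18] do not apply directly, because a small residual does not imply a small distance to the fixed-point set.

### 1.2 Our Contributions

- We prove a deterministic lower bound that remains superpolynomial up to nearly $n^2$ bits of precision (Theorem 3.1).
- We identify the best approximation ratio that a deterministic metric-free method can reach with dimension-free resources. For condition number $\kappa$ it is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ (Proposition 2.1 and Theorem 3.1).
- When a ball of fixed points is given, we match the deterministic precision threshold and determine the randomized query–precision trade-off, both up to logarithmic factors (Theorems 3.2, 4.1 and 4.2).

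## 2 The Metric-Free Framework

In this section we state the problem and the oracle model, and then record what the aggregated step achieves with and without the metric.

### 2.1 The Problem

We fix the learning variable and return to it in Section 5. Write $|\cdot|$ for the Euclidean norm, $\langle x,y\rangle_G=\langle x,Gy\rangle$, and $\|\cdot\|_G$ for the corresponding norm. Throughout, $n\ge2$ and $0<\epsilon<1$. The letters $c,C$ denote positive absolute constants.

**Assumption 2.1.** The operator $\mathcal D:\mathbb R^n\to\mathbb R^n$ is non-expansive in $\|\cdot\|_G$ for some $G\succ0$ of condition number at most $\kappa$. The loss is $\ell(u)=|u-a|^2$. The closed unit ball $U$ around $a$ contains a fixed point of $\mathcal D$.

This is a special case of Assumptions 3.1 and 3.2 of [1]. Let $u^*$ minimize $\ell$ over the fixed points, and put $\varphi=\ell(u^*)$. A point $u$ is a *$(\Lambda,\epsilon)$-solution* if
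$$|u-\mathcal D(u)|\le\epsilon,\qquad \ell(u)\le\Lambda\varphi+\epsilon .$$
For $\Lambda=1$ we call it an *$\epsilon$-solution*. The averaged operator $\mathcal T$ of [1] has the same fixed points and a proportional residual.

**Assumption 2.2.** A point $o\in U$ is given such that the Euclidean ball of radius $\varrho=\epsilon/(6\kappa)$ around $o$ consists of fixed points.

Our lower bounds hold under both assumptions, and hence also under Assumption 2.1 alone. The algorithms of Section 4 need both.

A *$b$-bit oracle* is any fixed map $\tilde{\mathcal D}$ with $|\tilde{\mathcal D}(u)-\mathcal D(u)|\le2^{-b}$ for all $u$. A metric-free method knows $n,\kappa,\epsilon,b,a,o$ and may query $\tilde{\mathcal D}$ anywhere. It must succeed for every admissible operator and oracle. Only queries are counted, and derivatives are not available.

We use two standard facts. First, $A=I-\mathcal D$ is monotone:
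$$\langle Ax-Ay,\,x-y\rangle_G\ge0 .$$
Second, if $H\succ0$ has condition number at most $\kappa$, then Kantorovich's inequality gives
$$\|y\|_H^2\,\|y\|_{H^{-1}}^2\le \mathsf K(\kappa)\,|y|^4,\qquad \mathsf K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.\tag{1}$$

### 2.2 The Aggregated Step

The following baseline is a routine consequence of the theory in [3].

**Proposition 2.1.** *Under Assumption 2.1, $O(\kappa^{3/2}\epsilon^{-1}\log(2\kappa/\epsilon))$ queries with $O(\log(2\kappa/\epsilon))$ bits suffice for a deterministic method to find*

1. *an $\epsilon$-solution, if $G$ is known;*
2. *a $(\mathsf K(\kappa),\epsilon)$-solution, if $G$ is unknown.*

*Proof.* Normalize $a=0$ and $I\preceq G\preceq\kappa I$. Starting at $0$, iterate
$$u\mapsto\tfrac12\mathcal D(u)+\tfrac12(u-sBu),\qquad s=\epsilon/(2\sqrt\kappa),$$
with $B=G^{-1}$ in the first case and $B=I$ in the second. This map contracts $\|\cdot\|_G$ by the factor $1-s/(2\kappa)$.

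Its fixed point $p$ satisfies $Ap=-sBp$, so monotonicity gives $\langle GBp,p-u^*\rangle\le0$. In the first case $|p|\le|u^*|$. In the second, (1) with $y=G^{1/2}p$ gives
$$|Gp|\,|p|\le\sqrt{\mathsf K}\,\langle Gp,p\rangle\le\sqrt{\mathsf K}\,|Gp|\,|u^*|.$$
In both cases $|p|\le\sqrt\kappa$ and $|Ap|\le\epsilon/2$.

After $k$ inexact steps, the distance to $p$ is at most $\kappa(1-s/(2\kappa))^k+\kappa^{3/2}2^{-b}/s$. It suffices to make this at most $\epsilon/(4\sqrt\kappa)$. ∎

## 3 Theoretical Analysis

This section proves the lower bounds. We construct an operator that is non-expansive in many metrics at once, and hide a better fixed point behind it.

### 3.1 The Hard Operators

Fix $b\ge4$ and $0<R<1$. Put
$$\sigma=b^{-1/2},\qquad \gamma=\sqrt{1-\sigma^2},\qquad p=\frac{\gamma}{1-\gamma}=\gamma(1+\gamma)b\ge b .$$
Define $\mathcal D_0(u)=(1-\alpha_0(u))u$, where
$$\alpha_0(u)=\begin{cases}(1-\gamma)(|u|/R)^p,&|u|\le R,\\ 1-\gamma R/|u|,&|u|\ge R.\end{cases}$$
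This is a softened projection onto a small ball. Its residual decays exponentially fast inside the ball.

**Lemma 3.1.** *Let $E$ be a linear subspace, and let $H$ be a positive definite form on $E$ of condition number at most $(1+\sigma)/(1-\sigma)$. Then $\mathcal D_0$ is non-expansive on $(E,\|\cdot\|_H)$.*

*Proof.* The map $\mathcal D_0$ is $C^1$ and preserves $E$. At $u\ne0$, let $\Pi$ be the Euclidean projector of $E$ onto $E\cap u^\perp$, and let $w=(|u|/R)^p$. The Jacobian on $E$ is
$$(1-w)I+w\gamma\Pi\quad(|u|\le R),\qquad \frac R{|u|}\,\gamma\Pi\quad(|u|\ge R).$$
It therefore suffices to show that $\gamma\Pi$ is $H$-non-expansive. The constant in (1) is at most $\gamma^{-2}$. Hence, for $y=\Pi x\neq0$,
$$|y|^2=\langle x,y\rangle\le\|x\|_H\|y\|_{H^{-1}}\le\frac{\|x\|_H\,|y|^2}{\gamma\|y\|_H}.$$
This gives $\gamma\|y\|_H\le\|x\|_H$. ∎

Next we introduce the hidden metric. Let the target be $a=e$, the first coordinate vector. For a unit vector $z\perp e$ and $0<\eta<1$, put $\theta=\eta/\sqrt{1-\eta^2}$ and
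$$G=I-\theta(ez^\top+ze^\top)+2\theta^2zz^\top,\qquad x_z=\eta^2e+\eta\sqrt{1-\eta^2}\,z .$$
The eigenvalues of $G$ are $1/(1\pm\eta)$ on $\mathrm{span}(e,z)$ and $1$ on its complement. Thus $G\succeq I/2$, and its condition number is $(1+\eta)/(1-\eta)$. Direct calculation gives
$$Gx_z=\theta z,\qquad \ell(x_z)=1-\eta^2 .$$

**Lemma 3.2.** *Let $W\subset\mathbb R^n$ satisfy the following two conditions.*

- *(i) $\theta\langle u,z\rangle\le R|u|/18$ for all $u\in W$.*
- *(ii) For all $u,v\in W$, the restriction of $G$ to $\mathrm{span}(u,v)$ has condition number at most $(1+\sigma)/(1-\sigma)$.*

*Then there is a $G$-non-expansive operator $\mathcal D$ on $\mathbb R^n$ with the following properties.*

- *(a) It fixes $x_z$ and every $v$ with $\|v\|_G\le R/6$. In particular, $\varphi\le1-\eta^2$.*
- *(b) $|\mathcal D-\mathcal D_0|\le2^{-b}$ on $W$.*
- *(c) Every $u\in W$ with $|u-\mathcal D(u)|\le R$ has $\ell(u)\ge1-4R$.*

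*Proof.* Define
$$\alpha_1(u)=\Big(1-\frac{R}{6\|u\|_G}\Big)_+,\qquad \alpha=\min(\alpha_0,\alpha_1),\qquad \mathcal D_1(u)=(1-\alpha(u))u,$$
with $\alpha_1(0)=0$. At each point, the continuous map $\mathcal D_1$ agrees with $\mathcal D_0$ or with the $G$-projection onto the ball in (a).

A continuous selection of two non-expansive maps is non-expansive on a convex set. To see this, split a segment at the last point where the selection agrees with the map active at its start. By Lemma 3.1 and (ii), $\mathcal D_1$ is therefore $G$-non-expansive on $W$.

We now check that $\mathcal D_1$ moves no $u\in W$ away from the proposed fixed points. For points of the ball this holds because $\mathcal D_1(u)$ lies between $u$ and its projection. For $x_z$, since $0\le\alpha\le1$,
$$\|u-x_z\|_G^2-\|\mathcal D_1(u)-x_z\|_G^2\ge\alpha(u)\big(\|u\|_G^2-2\theta\langle u,z\rangle\big).$$
If $\alpha(u)>0$, then $\|u\|_G>R/6$, so $\|u\|_G^2\ge R|u|/9$. The right side is then nonnegative by (i).

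Thus $\mathcal D_1$ on $W$, together with the identity on the ball and on $x_z$, is a well-defined non-expansive map. By Kirszbraun's theorem [19], a non-expansive map on a subset of a Hilbert space extends non-expansively to the whole space. Let $\mathcal D$ be such an extension. It satisfies (a).

For $|u|\ge R/2$ we have $\alpha_1(u)\ge1-R/(4|u|)\ge\alpha_0(u)$, so $\mathcal D_1(u)=\mathcal D_0(u)$. For $|u|\le R/2$ the two maps differ by at most $\alpha_0(u)|u|\le2^{-p}$. This proves (b).

Finally, a point $u\in W$ with $|u|>2R$ has residual $|u|-\gamma R>R$. Since $\ell(u)\ge1-2|u|$, (c) follows. ∎

Suppose that $R\ge\epsilon$ and $(1+\eta)/(1-\eta)\le\kappa$. The ball in (a) contains the Euclidean ball of radius $R\sqrt{1-\eta}/6\ge\varrho$. So $\mathcal D$ satisfies both assumptions, with $o=0$. By (b), answering with $\mathcal D_0$ on $W$ and with $\mathcal D$ elsewhere is a valid $b$-bit oracle.

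We will draw $z$ uniformly from $\{0\}\times\{\pm(n-1)^{-1/2}\}^{n-1}$. For every fixed $u$, Hoeffding's inequality gives
$$\Pr\big(\langle u,z\rangle>\tau|u|\big)\le e^{-(n-1)\tau^2/2}.\tag{2}$$

### 3.2 Deterministic Methods

Condition (ii) involves only planes spanned by two queries. Against a deterministic method, $z$ can be chosen almost orthogonal to all these planes. On each of them, $G$ is then much closer to the identity than it is globally.

**Theorem 3.1.** *Consider a deterministic metric-free method that makes at most $Q$ queries to a $b$-bit oracle, with $b\ge4$, under Assumptions 2.1 and 2.2.*

1. *Let $\kappa\ge2$ and $\epsilon\le1/54$. If the method always returns an $\epsilon$-solution, then*
$$\ln(2Q+2)\ge c\,n\min\Big\{\frac1{\sqrt b},\ \frac1{\epsilon b}\Big\}.$$
2. *Let $\kappa>1$, $1\le\Lambda<\mathsf K(\kappa)$ and $\epsilon\le(1-\Lambda/\mathsf K(\kappa))/6$. If the method always returns a $(\Lambda,\epsilon)$-solution, then $\ln(2Q+2)\ge c_{\kappa,\Lambda}\,n/b$, where $c_{\kappa,\Lambda}>0$ depends only on $\kappa$ and $\Lambda$.*

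*Proof.* For parameters $R,\eta$ to be chosen below, put
$$\tau=\frac1{3\theta}\min\{\sigma,\ R/6\}.$$
Suppose that $2Q+2\le e^{(n-1)\tau^2/8}$. Run the method with the answers $\mathcal D_0(u)$. Let $W$ consist of its queries and its output.

Choose an orthonormal basis of $\mathrm{span}(u,v)$ for every unordered pair in $W$, allowing $u=v$. This gives at most $(Q+1)^2$ vectors. By (2), the probability that one of them has inner product with $z$ exceeding $\tau/\sqrt2$ in absolute value is at most
$$2(Q+1)^2e^{-(n-1)\tau^2/4}\le\tfrac12 .$$
Fix a $z$ for which this does not happen. Every unit vector $x$ in one of these spans then has $|\langle x,z\rangle|\le\tau$. Consequently,
$$|\langle x,Gx\rangle-1|\le2\theta\tau+2\theta^2\tau^2\le3\theta\tau\le\sigma .$$
This is condition (ii). Condition (i) follows from $\theta\tau\le R/18$.

Lemma 3.2 now gives an operator and an oracle that reproduce the run. For this operator $\varphi\le1-\eta^2$, while the output has residual greater than $R$ or loss at least $1-4R$.

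For part 1, take $R=\max\{\epsilon,1/(54\sqrt b)\}$ and $\eta^2=6R\le1/9$. The condition number is at most 2. The method fails because $1-4R>\varphi+\epsilon$. Since $\theta^2\le7R$ and $R\ge\sigma/54$, we have $\tau^2\ge c/(Rb)$. This gives the stated bound.

For part 2, take $\eta=(\kappa-1)/(\kappa+1)$ and $R=(1-\Lambda/\mathsf K)/6$. Then $1-\eta^2=1/\mathsf K$, so $\Lambda\varphi+\epsilon\le1-5R$ and the method again fails. Here $\tau^2\ge R^2/(324\theta^2b)$, and both $R$ and $\theta$ depend only on $\kappa,\Lambda$. ∎

Part 2 shows that the ratio in Proposition 2.1(2) is optimal. At fixed accuracy and precision, any smaller ratio costs a deterministic method $2^{\Omega(n)}$ queries.

### 3.3 Randomized Methods

Against a randomized method, the operator must be chosen before the queries. We therefore enforce (ii) on the whole space.

**Theorem 3.2.** *Let $\kappa\ge2$ and $9\le b\le1/(6\epsilon)$. Under Assumptions 2.1 and 2.2, suppose a randomized metric-free method makes at most $Q$ queries to a $b$-bit oracle and returns an $\epsilon$-solution with probability at least $1/2$. Then $\ln(2Q+2)\ge cn/b$.*

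*Proof.* Take $\eta=\sigma$, $R=1/(6b)$ and $\tau=R/(18\theta)$, so that $\tau^2\ge c/b$. For each $z$, apply Lemma 3.2 to
$$W_z=\{u:\langle u,z\rangle\le\tau|u|\}.$$
Since $\varphi\le1-6R$, the set $W_z$ contains no $\epsilon$-solution.

Fix the random seed and run the method with the answers $\mathcal D_0(u)$. This run does not depend on $z$. By (2), its queries and output all lie in $W_z$, except with probability at most $(Q+1)e^{-(n-1)\tau^2/2}$. When they do, the true run is identical and fails. Averaging over the seed proves the claim. ∎

## 4 Matching Solution Strategies

We now show that the precision thresholds implied by Section 3 are sharp under Assumption 2.2. Normalize $o=0$ and $I\preceq G\preceq\kappa I$. Put $M=100n\kappa/\epsilon$ and $\mathbb B=\{x:|x|\le3\}$. Then $|u^*|\le2$, and $\ell$ is 8-Lipschitz on $\mathbb B$.

### 4.1 Nested Residual Tests

Sets of small residual need not be convex. However, each passage to a convex hull costs only logarithmically many bits.

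**Lemma 4.1.** *Let $T\ge1$ and $b\ge CT\ln(MT)$. There are compact convex sets $K_t$ and sets $Y_t$, all contained in $\mathbb B$, such that*
$$K_t\subset Y_t\subset K_{t+1}\qquad(0\le t\le T).$$
*The set $K_0$ contains all fixed points in $\mathbb B$. Every point of $Y_T$ has residual at most $\epsilon$. Membership in $Y_t$ can be decided with one query, without knowing $G$.*

*Proof.* Put
$$\xi=\frac{\epsilon}{12\kappa(T+1)},\qquad L=\frac{6\kappa}{\xi\varrho},\qquad \beta_t=(L+2)^t2^{-b}.$$
Let $F_t=\mathrm{conv}\{x\in\mathbb B:|Ax|\le\beta_t\}$. Take $x\in F_t$ and set $y=(1-\xi)x$.

For each generating point $x'$ of $F_t$, monotonicity gives
$$\langle Ay,x'-y\rangle_G\le\langle Ax',x'-y\rangle_G\le6\kappa\beta_t.$$
By linearity, $\langle Ay,x-y\rangle_G\le6\kappa\beta_t$. Monotonicity also gives $\langle Ay,v-y\rangle_G\le0$ for all $|v|\le\varrho$. Combining the two inequalities with weights $1-\xi$ and $\xi$ yields $\xi\langle GAy,v\rangle\le6\kappa\beta_t$. Maximizing over $v$ gives $|Ay|\le L\beta_t$.

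With $\tilde A=I-\tilde{\mathcal D}$, define
$$K_t=\{x\in\mathbb B:(1-\xi)^tx\in F_t\},$$
$$Y_t=\{x\in\mathbb B:|\tilde A((1-\xi)^{t+1}x)|\le(L+1)\beta_t\}.$$
The inclusions follow because the oracle error is at most $\beta_t$. Since $A$ is $2\kappa$-Lipschitz, a point of $Y_T$ has residual at most $\beta_{T+1}+6\kappa(T+1)\xi\le\epsilon$. ∎

### 4.2 The Deterministic Strategy

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, a deterministic metric-free method finds an $\epsilon$-solution with $O(n^9\log^2M)$ queries to a $b$-bit oracle, provided $b\ge Cn^2\ln^2M$.*

*Proof.* Put $\delta=\epsilon/48$, $\mu=1/(8n^2)$ and $T=\lceil\mu^{-1}\ln(3/(\delta\varrho))\rceil$, and apply Lemma 4.1. The fixed-point set is convex. So it contains the ball $\mathcal G$ of radius $\delta\varrho$ around $(1-\delta)u^*$, and $\ell\le\varphi+\epsilon/2$ on $\mathcal G$.

We maintain a convex body $X$, initially $\mathbb B$. In each round, let $\bar u$ be the center of its inscribed ellipsoid of largest volume. Write $\langle\cdot,\cdot\rangle_*$ for the inner product in which this ellipsoid has radius one.

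John's theorem [20] provides at most $n(n+3)/2$ unit vectors $v_i$ and weights $\lambda_i>0$. In $*$-orthonormal coordinates they satisfy
$$\sum\lambda_iv_i=0,\qquad \sum\lambda_iv_iv_i^\top=I,\qquad \langle y,v_i\rangle_*\le1\quad(y\in X-\bar u).$$
In particular, $\sum\lambda_i=n$ and $y=\sum\lambda_i(1-\langle y,v_i\rangle_*)(-v_i)$. Hence
$$X-\bar u\subset P:=\mathrm{conv}\{-nv_i\}.$$

*The round.* Test whether $(1-\delta)\bar u\in Y_T$. If so, record this point and intersect $X$ with $\{u:\langle\bar u-a,u-\bar u\rangle\le0\}$, stopping if $\bar u=a$. If not, find a cut by the following walk.

Set $s_j=(1-\mu)^j(1-\delta)/\delta$ and
$$x_j(w)=\frac{s_j}{1+s_j}(\bar u+w).$$
Starting from $w_0=0$, the walk maintains
$$\|w_j\|_*\le\tfrac14,\qquad x_j(w_j)\notin Y_{T-j}.\tag{3}$$
At step $j$, let $g=w_j/\|w_j\|_*$, or any $*$-unit vector if $w_j=0$. Let
$$P_g=\{y\in P:\langle g,y\rangle_*\ge\tfrac12\},\qquad w(y)=\frac{w_j-\mu y}{1-\mu}.$$
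For $y\in P_g$ we have
$$\|w_j-\mu y\|_*^2\le\|w_j\|_*^2-\mu\|w_j\|_*+\mu/8\le(1-\mu)^2/16 .$$
The last inequality holds by convexity, after checking $\|w_j\|_*=0$ and $\|w_j\|_*=1/4$. So $\|w(y)\|_*\le1/4$.

For each of the $O(n^4)$ vertices $y$ of $P_g$, test whether $x_{j+1}(w(y))\in Y_{T-j-1}$. If one fails, set $w_{j+1}=w(y)$ and continue. This cannot continue up to $j=T$, because $|x_T(w_T)|\le3s_T\le\varrho$ would place that point in $Y_0$.

So at some step every vertex passes. Since $y\mapsto x_{j+1}(w(y))$ is affine, it maps all of $P_g$ into $K_{T-j}$. Suppose a fixed point $u\in X$ had $y=u-\bar u\in P_g$. Then
$$x_j(w_j)=\frac{1+s_{j+1}}{1+s_j}\,x_{j+1}(w(y))+\frac{\mu s_j}{1+s_j}\,u$$
would be a convex combination of points of $K_{T-j}$, contradicting (3). We may therefore intersect $X$ with $\{u:\langle g,u-\bar u\rangle_*\le1/2\}$ without losing a fixed point.

*Progress.* Work in $*$-orthonormal coordinates centered at $\bar u$. After either kind of cut, $X$ lies in a half-space $\{\langle g,\cdot\rangle\le1/2\}$ with $|g|=1$. Let the next inscribed ellipsoid be $\{d+Sx:|x|\le1\}$, where $S\succ0$ and $|d|\le n$.

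Put $t_i=\langle d,v_i\rangle$. Then $\langle v_i,Sv_i\rangle\le1-t_i$, so $\operatorname{tr}S\le n$. By Jensen's inequality,
$$\ln\det S\le\sum\lambda_i\ln(1-t_i)\le\sum\lambda_i\Big(-t_i-\frac{t_i^2}{8n^2}\Big)=-\frac{|d|^2}{8n^2}.$$
Also $\langle d,g\rangle+|Sg|\le1/2$. So either $|d|\ge1/4$, or $S$ has an eigenvalue at most $3/4$. In the second case, $\operatorname{tr}S\le n$ gives $\ln\det S\le\ln\frac34+\frac14$. In both cases $\ln\det S\le-1/(128n^2)$.

After $O(n^3\log M)$ rounds, $X$ can no longer contain $\mathcal G$. Only a cut by the loss can remove a point of $\mathcal G$, and when it does, $\ell(\bar u)\le\varphi+\epsilon/2$. The same inequality holds if we stopped at $\bar u=a$. The recorded point $(1-\delta)\bar u$ is then an $\epsilon$-solution. We return the recorded point of least loss. ∎

### 4.3 The Randomized Strategy

We first state a sampling fact. Its proof follows [16], [17], with a power-law density to accommodate multiplicative errors.

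**Lemma 4.2.** *Let $\Phi\ge1$ be convex and $M^{O(1)}$-Lipschitz on $[-6,6]^n$. Let $1\le m\le n$ and $q=1+1/(100m)$. Suppose we can evaluate a fixed function $\hat\Phi$ with $\Phi\le\hat\Phi\le q^2\Phi$. Then $M^{O(1)}\exp(O(n\ln M/m))$ evaluations find a point $x$ with $\hat\Phi(x)\le\frac54\min\Phi$, with probability at least $1-2M^{-2}$.*

*Proof.* Tile the cube by cells of side $h=M^{-O(1)}$, and choose $N=\Theta(n\ln M)$ with $N\ge n$. We can arrange that:

- $\Phi^{-N}$ varies by a factor of at most 2 on any two adjacent cells;
- some cell center has $\Phi\le1.01\min\Phi$;
- $1.1^{-N}(12/h)^n\le M^{-2}$.

Run the lazy nearest-neighbor Metropolis chain on the cell centers with weights $\hat\Phi^{-N}$. With stationary probability at least $1-M^{-2}$, the value of $\hat\Phi$ is within a factor $1.1$ of its minimum over the centers. Such a value is at most $\frac54\min\Phi$.

To bound the mixing time we use [21, Theorem 4]. It says that if a probability density $f$, supported on a convex body of diameter $D$, has $f^{-1/(n-1)}$ convex, then every measurable partition satisfies
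$$\pi_f(S_3)\ge\frac{\mathrm{dist}(S_1,S_2)}D\min\{\pi_f(S_1),\pi_f(S_2)\}.$$
This applies to $f\propto\Phi^{-N}$. Take $S_1$ to be a union of cells and $S_3$ a thin layer around it, and let the thickness tend to zero. It follows that the chain with weights $\Phi^{-N}$ has conductance at least $ch/(nD)$.

Passing to $\hat\Phi^{-N}$ changes each weight by a factor in $[q^{-2N},1]$. The conductance $\phi$ is therefore at least $q^{-2N}M^{-O(1)}$. A lazy reversible chain comes within total variation $M^{-2}$ of stationarity in $O(\phi^{-2}\ln(M/\pi_{\min}))$ steps [22]. Here $\ln(1/\pi_{\min})=O(n\ln^2M)$. ∎

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, let $b\ge C\ln^3M$. A randomized metric-free method finds an $\epsilon$-solution with probability at least $3/4$, using*
$$M^{O(1)}\exp\!\big(O(n\ln^4M/b)\big)$$
*queries to a $b$-bit oracle.*

*Proof.* Let $m=\min\{n,\lfloor cb/\ln^3M\rfloor\}$ and $q=1+1/(100m)$. Apply Lemma 4.1 with $T$ a sufficiently large multiple of $m\ln^2M$.

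The method runs in phases. A phase starts with a ball of radius $r$ contained in some $K_s$, whose center has loss at most $\varphi+\Gamma$. Initially the center is $0$, and $r=\varrho$, $s=0$, $\Gamma=1$. We show how to replace $(r,s,\Gamma)$ by $(r/2,\ s+O(m\ln M),\ 3\Gamma/4)$. After $O(\ln(2/\epsilon))$ phases the center is an $\epsilon$-solution, and $r\ge M^{-O(1)}$ throughout.

*An averaged gauge.* Translate the current center to the origin. Let $f_t$ be the gauge of $K_{s+t}$. These functions decrease with $t$ and satisfy $|x|/6\le f_t(x)\le|x|/r$. Let $J$ be the least integer with $q^J\ge6/r$, so that $q^Jf_J\ge f_0$.

For $x\ne0$, let $\tilde f_t(x)$ be the least integer power $\tau$ of $q$ with $x/\tau\in Y_{s+t}$, and put $\tilde f_t(0)=0$. It can be found with $O(J)$ queries, and
$$f_{t+1}\le\tilde f_t\le qf_t.$$
With $Z=\sum_{t<J}q^t$, define
$$\bar f=\frac1Z\sum_{t<J}q^tf_t,\qquad \hat f=\frac qZ\sum_{t<J}q^t\tilde f_t .$$
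Shifting the index by one and using $q^Jf_J\ge f_0$ gives $\bar f\le\hat f\le q^2\bar f$. Thus we can evaluate a fixed convex function to relative error $O(1/m)$.

*One phase.* Put $\psi=(\ell-\ell(0))/\Gamma$ and
$$\Phi=(1+\psi)_++\max(1,\bar f).$$
Define $\hat\Phi$ in the same way with $\hat f$ in place of $\bar f$. Then $\Phi(0)=2$ and $\Phi(u^*)=2+\psi(u^*)$. Lemma 4.2 finds $x$ with
$$\hat\Phi(x)\le\tfrac54\min\Phi\le\tfrac52+\psi(u^*).$$
Let $\tau=\max(1,\hat f(x))$ and $y=x/\tau$. Since $f_J(y)\le\bar f(y)\le1$, we have $y\in K_{s+J}$. By convexity,
$$\psi(y)\le\frac{(1+\psi(x))_+-1}{\tau}\le(1+\psi(x))_++\tau-2\le\psi(u^*)+\tfrac12 .$$
So $\ell(y)\le\varphi+\Gamma/2$. The ball of radius $r/2$ around $y/2$ lies in $K_{s+J}$, and its center has loss at most $\varphi+3\Gamma/4$. A union bound over the phases completes the proof. ∎

Table 1 follows from Proposition 2.1 and the four theorems, with $\kappa=2$ and $\epsilon=n^{-2}$. In particular, at $b=\Theta(n\log^3n)$, randomized methods need only polynomially many queries, while deterministic methods need $\exp(\Omega(\sqrt n/\log^{3/2}n))$.

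## 5 Extensions to Learning Tasks

In this section we transfer the bounds to the learning variable and to noisy evaluations.

**Corollary 5.1.** *Let $\Omega=\{0,1\}$, $\kappa\ge2$, $\epsilon\le1/54$ and $b\ge4$. Suppose each $\mathcal D(\cdot,\omega)$ satisfies Assumptions 2.1 and 2.2. Then the bound of Theorem 3.1(1) holds for every deterministic metric-free method that returns $\omega$ with $\varphi(\omega)\le\min_\Omega\varphi+5\epsilon$.*

*Proof.* Answer with $\mathcal D_0$ for both parameters, and choose $R,\eta,z$ as in that theorem. Assign the operator of Lemma 3.2 to the parameter that was not returned. Its value is at most $1-6R$.

Assign to the returned parameter the map $\mathcal D_1$ built with $G=I$. This map is non-expansive and lies within $2^{-b}$ of $\mathcal D_0$ everywhere. Its fixed points form the ball of radius $R/6$, so its value exceeds $1-R$. ∎

**Corollary 5.2.** *Let $\kappa=2$ and $\epsilon=n^{-2}$, under Assumptions 2.1 and 2.2. Suppose each query returns $\mathcal D(u)$ plus independent standard Gaussian noise. Then the metric-free query complexity of finding an $\epsilon$-solution with probability $2/3$ is $\exp(\tilde\Theta(\sqrt n))$.*

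*Proof.* For the lower bound, use the operators of Theorem 3.2 with $b=\lceil\sqrt n\rceil$. On $W_z$, the noisy answers of $\mathcal D$ and $\mathcal D_0$ can be coupled to agree except with probability $2^{-b}$. So the success probability is at most $(Q+1)(e^{-cn/b}+2^{-b})$.

For the upper bound, apply Theorem 4.2 with $b=\lceil\sqrt n\ln^2M\rceil$, and let $Q_0$ be its query bound. Answer each new query by an average of $100nQ_04^b$ samples, and store the answer. By Chebyshev's inequality, all answers used are accurate to $2^{-b}$ with probability at least $0.99$. ∎

## 6 Conclusions

For black-box operators, the metric correction in aHODL cannot be removed at polynomial query cost and ordinary precision. Without it, polynomial query complexity requires nearly $n$ bits with randomization and nearly $n^2$ bits without. Both thresholds are attained, up to logarithmic factors, when a ball of fixed points is given.

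These are worst-case results. The hard operators have exponentially flat residuals, so the bounds need not apply under a good error bound or when the structure of the operator is known. We have not determined the thresholds without Assumption 2.2. We have also not shown that the deterministic exponent $n/\sqrt b$ is tight when $b$ is well below $n^2$.

## References

[1] R. Liu, X. Liu, S. Zeng, J. Zhang, Y. Zhang. Hierarchical optimization-derived learning. arXiv:2302.05587.

[2] R. Liu, X. Liu, S. Zeng, J. Zhang, Y. Zhang. Optimization-derived learning with essential convergence analysis of training and hyper-training. ICML, 2022.

[3] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 2001.

[4] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

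[5] U. Jang, E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

[6] H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.

[7] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] D. Halikias, M. E. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[11] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[12] I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.

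[13] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

[14] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.

[15] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.

[16] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

[17] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. arXiv:1501.07242.

[18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[19] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[20] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

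[21] K. Chandrasekaran, A. Deshpande, S. Vempala. Sampling harmonic concave functions: the limit of convexity based isoperimetry. arXiv:0906.2448.

[22] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.
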